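# The Sharp Dependence Threshold for Bias Correction in Panel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly serial dependence can decay before the split-panel jackknife fails in unsmoothed fixed-effects quantile regression. The panels are stationary, $n$ and $T$ are comparable, the regressors are bounded, and the error density near the quantile remains smooth given other periods. The effect of one innovation $k$ periods later has a moment of order $\varsigma\in(0,1]$ that is $O(k^{-\nu-1})$. Chiang and Wu (2026) prove that the jackknife is centred when $\nu>9(1+\varsigma)$. We show that the exact requirement over this class is $\nu(\nu+1)>2+\varsigma$. At and below this threshold, we construct a median regression with i.i.d. regressors and uncorrelated slope scores in which the jackknife retains the whole bias. Strictly below it, that bias is of larger order than $T^{-1}$. Above it, we prove the usual expansion, and do so without their local limit condition. Finally, at the median, every estimator has a worst-case error of order at least $T^{-\nu}$, however large $n$ is.

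## 1 Introduction

Fixed-effects quantile regression (FEQR; Koenker, 2004) estimates each of $n$ intercepts from $T$ observations. As in smooth models (Hahn and Newey, 2004), this biases the common slope, and the bias matters once $n$ is comparable with $T$. The split-panel jackknife of Dhaene and Jochmans (2015) removes a bias that is a constant divided by $T$. Since long panels are serially dependent, it is important to know under how much dependence the bias keeps this form.

Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) allow geometric mixing but require $n/T\to0$. Galvao and Kato (2016) treat $n\asymp T$ for a smoothed estimator. Arellano, Higgins and Weidner (2026) and Chiang, Galvao, Wei and Wu (2026) derive the bias without smoothing, under independence over time. The closest work is Chiang and Wu (2026), henceforth CW, who allow bounded $n/T$ and polynomially decaying functional dependence (Wu, 2005). They need $\nu>9(1+\varsigma)$ and remark that this is not sharp. A natural guess for the true requirement is $\nu>1$, which is enough for a finite long-run variance.

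In this paper, we show that the guess is wrong. Under the density conditions of CW, the threshold is

$$\nu_0(\varsigma)=\frac{\sqrt{9+4\varsigma}-1}{2},\qquad\text{the positive root of }\nu(\nu+1)=2+\varsigma .$$

For $\varsigma=1$, their exponent $18$ can be lowered to $(\sqrt{13}-1)/2\approx1.303$, and no further.

We make three contributions, summarised in Table 1. First, for $1<\nu\le\nu_0$, we construct short-memory panels in which all contiguous subpanels of length proportional to $T$ have the same leading bias, so that combining them achieves nothing. Second, we prove that the example is extremal: the expansion of CW holds for every $\nu>\nu_0$. Third, we bound what any other method could achieve. CW leave faster growth of $n$ under dependence open. We show that uniform $\sqrt{nT}$-consistency at the median requires $n=O(T^{2\nu-1})$, even with strictly exogenous regressors.

**Table 1.** Polynomial decay and bias correction, under Assumptions 1–4

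| Result | Decay | Conclusion |
|---|---|---|
| CW | $\nu>9(1+\varsigma)$ and a local limit condition | Jackknife centred if $n/T$ is bounded |
| Theorem 3.1 | $\nu>\nu_0(\varsigma)$ | Jackknife centred if $n/T$ is bounded |
| Theorem 3.2 | $1<\nu\le\nu_0(\varsigma)$ | At the median, the jackknife can retain the whole bias |
| Theorem 4.1 | any $\nu>0$ | At the median, every estimator has worst-case error at least $cT^{-\nu}$ |

Several ideas come from earlier work. The rank-score representation is that of CW and of Arellano, Higgins and Weidner (2026). The bias formula, the blocking device and the averaging across individuals are taken from CW. Lemma A.1 is a Nagaev-type inequality in the spirit of Liu, Xiao and Wu (2013). Bahadur representations under polynomial mixing are given by Wendler (2011), among others, but here we need the mean of the remainder up to $o(T^{-1})$. Both examples use shocks of long duration, as in Parke (1999), and the second rests on the mover–stayer ambiguity of Blumen, Kogan and McCarthy (1955). Khan and Tamer (2026) study identification for fixed $T$ when dependence is unrestricted.

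Section 2 gives the model, Section 3 the threshold and Section 4 the bound for all estimators. Section 5 concludes, and the Appendix contains the proofs.

### Notation

We write $\|X\|_s$ for the $L^s$ norm and $d_{\rm K}$ for the Kolmogorov distance. Generic constants $c$ and $C$ do not depend on $i$, $n$ or $T$. An *interval* of periods is a set of consecutive integers, and $\operatorname{sgn}0=0$.

## 2 Model, Estimator and Assumptions

### 2.1 Model and Estimator

For fixed $\tau\in(0,1)$ and $x_{it}\in\mathbb R^p$, let

$$y_{it}=\alpha_{i0}+x_{it}'\beta_0+u_{it},\qquad \mathbb P(u_{it}\le0\mid x_{it})=\tau .$$

Put $\psi(u)=\tau-1(u\le0)$ and $\rho_\tau(u)=u\psi(u)$. The estimator $\hat\beta$ is the slope of any measurable minimiser of $\sum_{i,t}\rho_\tau(y_{it}-\alpha_i-x_{it}'\beta)$, and $\hat\beta^{\mathcal T}$ is the same estimator on the periods $\mathcal T$. Split $\{1,\dots,T\}$ into two intervals $\mathcal T_1$ and $\mathcal T_2$, each of length at least $cT$, and define

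$$\hat\beta_{\rm SPJ}=2\hat\beta-T^{-1}\{|\mathcal T_1|\hat\beta^{\mathcal T_1}+|\mathcal T_2|\hat\beta^{\mathcal T_2}\}.$$

### 2.2 Assumptions

The laws may vary with $i$, $n$ and $T$, provided that the constants below do not.

**Assumption 1 (Causal panels).** Individuals are independent. For each $i$, $W_{it}=(x_{it}',u_{it})'$ is a time-invariant measurable function of $(\dots,\eta_{i,t-1},\eta_{it})$, where the innovations $\eta_{it}$ are i.i.d. over $t$. Moreover, $\|x_{it}\|\le C$.

**Assumption 2 (Densities).** There is $\epsilon_0>0$ such that the following hold.

(a) The conditional density $f_i(u\mid x)$ of $u_{i0}$ is bounded. On $(-\epsilon_0,\epsilon_0)$, its derivative in $u$ is bounded and uniformly equicontinuous over $i$ and $x$. Also, $a_i=\mathbb Ef_i(0\mid x_{i0})\ge c$.

(b) For every finite $J\not\ni0$, the law of $u_{i0}$ given $x_{i0}$ and $(W_{is})_{s\in J}$ has a density $f_{i,J}$ on $(-\epsilon_0,\epsilon_0)$, with $|f_{i,J}|+|\partial_uf_{i,J}|\le C$.

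**Assumption 3 (Decay).** Let $W_{ik}^{\langle0\rangle}$ be $W_{ik}$ with $\eta_{i0}$ replaced by an independent copy. For some $\nu>0$ and $\varsigma\in[0,1]$,

$$\mathbb E\min\{\|W_{ik}-W_{ik}^{\langle0\rangle}\|,1\}^{\varsigma}\le Ck^{-\nu-1},\qquad k\ge1 .$$

For $\varsigma=0$, the left-hand side means $\mathbb P(W_{ik}\ne W_{ik}^{\langle0\rangle})$.

These are the conditions of CW, with two changes. The truncation at one weakens their decay condition. We also omit their local limit condition, labelled (d), which bounds by $T^{-1}$, up to logarithms, the difference between neighbouring conditional probabilities of the number of residuals below a level. Both of our examples satisfy (d) and the untruncated decay condition.

### 2.3 Bias and Covariance

Let $z_{it}=x_{it}-a_i^{-1}\mathbb E\{f_i(0\mid x_{i0})x_{i0}\}$, and define

$$\Gamma_i=\mathbb E\{f_i(0\mid x_{i0})z_{i0}z_{i0}'\},\qquad c_i=\mathbb E\{f_i'(0\mid x_{i0})z_{i0}\},\qquad \Omega_{\psi,i}=\sum_k\mathbb E\psi(u_{i0})\psi(u_{ik}),$$

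$$\Lambda_i=\sum_k\mathbb E z_{i0}z_{ik}'\psi(u_{i0})\psi(u_{ik}),\qquad \zeta_i=\sum_{k\ne0}\mathbb E\{z_{i0}\psi(u_{ik})\mid u_{i0}=0\},\qquad b_i=-\frac{\Omega_{\psi,i}c_i}{2a_i^2}-\zeta_i .$$

The $k$th term of $\zeta_i$ means $a_i^{-1}\mathbb E\{z_{i0}\psi(u_{ik})f_{i,\{k\}}(0)\}$. All series are Cesàro limits, $\lim_m\sum_{|k|<m}(1-|k|/m)(\cdot)$. Write $\Gamma_n$, $\Lambda_n$ and $b_n$ for the averages over $i$, and put $B_n^{\rm dep}=\Gamma_n^{-1}b_n$ and $\Omega_n^{\rm dep}=\Gamma_n^{-1}\Lambda_n\Gamma_n^{-1}$.

**Assumption 4 (Non-degeneracy).** The matrix $\Lambda_n$ exists, and the eigenvalues of $\Gamma_n$ and $\Lambda_n$ are at least $c$.

Existence is automatic when $\nu>1$ (Lemma A.3).

## 3 The Threshold

### 3.1 Above the Threshold

**Theorem 3.1 (Sufficiency).** *Let Assumptions 1–4 hold with $\nu>\nu_0(\varsigma)$, and let $n,T\to\infty$ with $n/T=O(1)$. Then $B_n^{\rm dep}$ exists and is bounded,*

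$$\hat\beta-\beta_0=\Gamma_n^{-1}\frac1{nT}\sum_{i,t}z_{it}\psi(u_{it})+\frac{B_n^{\rm dep}}T+o_p\{(nT)^{-1/2}\},\tag{1}$$

*and*

$$d_{\rm K}\bigl\{\sqrt{nT}(\hat\beta_{\rm SPJ}-\beta_0),\,N(0,\Omega_n^{\rm dep})\bigr\}\to0.\tag{2}$$

### 3.2 At and Below the Threshold

Let $\tau=1/2$, $p=1$, $\varsigma\in(0,1]$ and $1<\nu\le\nu_0(\varsigma)$, and put

$$L=\lfloor T^{1/(\nu+1)}\rfloor,\qquad h=T^{-\nu/(2+\varsigma)},\qquad \vartheta=\frac1{\nu+1}-\frac{\nu}{2+\varsigma}\ge0 .$$

Fix a smooth even function $\phi$ with $|\phi|\le1$ and $\int\phi=0$ that vanishes outside $[-1,1]$ and equals one on $[-1/8,1/8]$.

All individuals have the following law. Hidden i.i.d. shocks $\varepsilon_t$ equal $1$ or $-1$ with probability $1/(2T)$ each, and zero otherwise. Set

$$B_t=\operatorname{sgn}(\varepsilon_{t-L+1}+\dots+\varepsilon_t),\qquad \sigma_t=\operatorname{sgn}(\varepsilon_{t-T+1}+\dots+\varepsilon_t).$$

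Given the shocks, the pairs $(x_t,u_t)$ are independent, $x_t$ is uniform on $\{-1,1\}$, and $u_t$ has the conditional density

$$\tfrac12\bigl\{1+B_t\operatorname{sgn}(u)1(|u|>\tfrac12)+x_t\sigma_th\,\phi(u/h)\bigr\},\qquad |u|\le1.\tag{3}$$

Let $\kappa\approx0.674$ be the probability that the difference of two independent Poisson variables with mean $1/2$ lies in $\{0,1\}$.

**Theorem 3.2 (A bias that the jackknife retains).** *For large $T$, this panel satisfies Assumptions 1–4 and condition (d) of CW, with constants that do not depend on $T$.*

*(i) Each $u_{it}$ is uniform on $[-1,1]$ and independent of the whole regressor path. The scores $x_{it}\psi(u_{it})$ are serially uncorrelated, $\Omega_n^{\rm dep}=1$, and $\sum_{k\ne0}|\mathbb E\psi(u_{i0})\psi(u_{ik})|\to0$.*

*(ii) Let $n,T\to\infty$ with $n/T=O(1)$. For every interval $\mathcal T\subseteq\{1,\dots,T\}$ with $|\mathcal T|\ge cT$,*

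$$\hat\beta^{\mathcal T}-\beta_0=-\Bigl\{\frac\kappa4+o(1)\Bigr\}T^{-1+\vartheta}+\frac{2}{n|\mathcal T|}\sum_{i=1}^n\sum_{t\in\mathcal T}x_{it}\psi(u_{it})+o_p\{(nT)^{-1/2}\}.\tag{4}$$

The leading bias in (4) does not depend on $\mathcal T$. It therefore survives in every combination of finitely many such fits whose weights are bounded and sum to one, including higher-order jackknives.

At $n=T$ and $\nu=\nu_0$, we obtain $T(\hat\beta_{\rm SPJ}-\beta_0)\Rightarrow N(-\kappa/4,1)$. For $\nu<\nu_0$, the normalised error diverges. When $\varsigma=1$ and $\nu$ is close to one, the bias is nearly of order $T^{-5/6}$.

The dependence of the law on $T$ is only a convenience. Step 4 of the proof gives one fixed sequence of individual laws for which (4) holds along a subsequence with $n=T$.

**Remark 3.3 (Where the exponent comes from).** A shock occurs about once per panel and has two effects. It changes the signs of about $L$ errors, which Assumption 3 permits if $L^{\nu+1}\le T$. For $T$ periods, it also moves probability $h^2$ over a distance $h$ near the median, which is permitted if $h^{2+\varsigma}\le T^{-\nu}$.

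The first effect displaces the fitted intercept by order $L/T$. The second makes the density at the median depend on the regressor by order $h$, and so turns that displacement into a slope error of order $hL/T$. Both effects carry the sign of the shock, so the error does not average out. It is $o(T^{-1})$ exactly when $\nu(\nu+1)>2+\varsigma$. ◊

**Remark 3.4 (Outline of the argument for sufficiency).** The bias depends on the error density at the resolution $h=T^{-1/2}$. Replacing the whole distant past by a copy costs $T^{-\nu}h^{-\varsigma}$, which is negligible only for $\nu>1+\varsigma/2$.

To reach $\nu_0$, we cut a sum of past scores into blocks and clip each block sum. No single innovation then has much effect on the clipped total. The part removed by clipping is a function of the observations, so Assumption 2(b) controls it. Balancing the two parts gives $\nu_0$ (Lemma A.2). ◊

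## 4 A Lower Bound for Every Estimator

**Theorem 4.1 (Observationally equivalent slopes).** *Let $\tau=1/2$, $p=1$ and $\nu>0$. For all large $T$, there are three individual laws $P_T$, $P_{2T}$ and $P_\infty$ with the following properties.*

*(i) They satisfy Assumptions 1–4, for every $\varsigma\in[0,1]$, and condition (d) of CW, with constants that do not depend on $T$. The regressors are i.i.d., the error densities are constant near zero, and $\mathbb P\{u_t\le0\mid(x_s)_{s\in\mathbb Z}\}=1/2$.*

*(ii) The slope is zero under $P_T$ and $P_\infty$, and is $-\{2^{-\nu-4}+o(1)\}T^{-\nu}$ under $P_{2T}$.*

*(iii) The law of $(x_t,y_t)_{t\le T}$ under $P_{2T}$ is a mixture of its laws under $P_T$ and $P_\infty$.*

*Consequently, for every $n$ and every estimator $\tilde\beta$, some panel of such individuals with a common slope has $\mathbb P(|\tilde\beta-\beta_0|\ge cT^{-\nu})\ge1/2$.*

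Uniform $\sqrt{nT}$-consistency thus requires $n=O(T^{2\nu-1})$, and no additional smoothness of the densities near the quantile changes this. Mean regression is different, since with strictly exogenous regressors the within estimator is unbiased under any serial dependence.

Call an estimator *valid* at $(\nu,\varsigma)$ if it satisfies (2), in place of $\hat\beta_{\rm SPJ}$, along every sequence of panels with $n\asymp T$ that obeys Assumptions 1–4.

**Corollary 4.2 (Sharpness).** *Let $\tau=1/2$, $p=1$ and $\varsigma\in[0,1]$. The jackknife is valid if and only if $\nu>\nu_0(\varsigma)$. No estimator is valid if $\nu\le1$. In particular, for $\varsigma=0$, the jackknife is valid whenever any estimator is.*

## 5 Conclusion

Short memory does not ensure that the bias of FEQR is a constant divided by $T$. Over the class studied here, the condition is $\nu(\nu+1)>2+\varsigma$, and polynomial memory also limits the growth of $n$ that any method can exploit.

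We leave three questions open. We do not know whether some other estimator is valid for $1<\nu\le\nu_0(\varsigma)$, or whether the rate $T^{-\nu}$ can be attained. We have also not extended the consistency of clustered standard errors, which CW prove under their stronger conditions, down to $\nu_0$.

## Appendix

## A Proof of Theorem 3.1

Assumption 3 weakens as $\nu$ falls or $\varsigma$ rises. We may therefore assume that $\varsigma>0$ and $1<\nu\le3/2$. The condition $\nu>\nu_0$ is used only where stated.

### A.1 Profiling and Conventions

Let $\ell=\lfloor T\tau\rfloor$ and $r_T=T\tau-\ell$. Rank the residuals $u_{it}-x_{it}'d$, breaking ties by a fixed rule. Let $w_{it}(d)$ be one for the $\ell$ smallest, $r_T$ for the next, and zero otherwise. Put

$$S_{iT}(d)=T^{-1}\sum_tx_{it}\{\tau-w_{it}(d)\}.$$

Then $-S_{iT}(d)$ is a subgradient of the convex function $\mathbb M_{iT}(d)=\min_\alpha T^{-1}\sum_t\rho_\tau(u_{it}-x_{it}'d-\alpha)$, and $\hat\beta-\beta_0$ minimises $\sum_i\mathbb M_{iT}$.

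For small $d$, let $q_i(d)$ be the $\tau$-quantile of $u_{i0}-x_{i0}'d$. Define $e_{it}(d)=u_{it}-x_{it}'d-q_i(d)$ and $z_{it}(d)=x_{it}-\mathbb E\{x_{i0}\mid e_{i0}(d)=0\}$. Assumption 2(a) and the implicit function theorem give

$$|q_i(d)|+\|z_{it}(d)-z_{it}\|\le C\|d\|,\qquad \mathbb Ez_{it}(d)\psi\{e_{it}(d)\}=-\Gamma_id+O(\|d\|^2).\tag{A.1}$$

The weights sum to $T\tau$, so $z_{it}(d)$ can replace $x_{it}$ in $S_{iT}(d)$.

Until Section A.6, we fix $i$ and a small $d$, and write $u_t$ for $e_{it}(d)$ and $z_t$ for a coordinate of $z_{it}(d)$. After halving $\epsilon_0$, this series satisfies Assumptions 2 and 3, and all bounds below are uniform in $i$ and $d$. We use that $\mathbb E\psi(u_t)=0$ and that $g(v)=\mathbb E\{z_0f(v\mid x_0)\}$ vanishes at zero. Let $a$ be the density of $u_t$ at zero. Choose $\epsilon_1\le\min(1,\epsilon_0/4)$ so that this density is at least $a/2$ on $[-\epsilon_1,\epsilon_1]$.

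Given a large $H$, put $\lambda=(\log H)^2$. We write $\lesssim$ for an inequality up to a constant times a power of $\log H$. An event is *negligible* if its probability is at most $Ce^{-c\lambda}$. Such events, and unions of polynomially many of them, contribute less than any power of $H^{-1}$ to the moments below.

*Influences.* For a bounded function $X$ of the innovations, let $\iota_j(X)=\mathbb E|X-X^{\langle j\rangle}|$, where $\eta_j$ is replaced by an independent copy. Integrating out a set of innovations changes $X$ in $L^1$ by at most the sum of their influences, by telescoping.

Suppose that $U$ is a bounded function of $(\eta_j)_{j\le s}$ that changes by at most $L$ when any one innovation changes. Then

$$|\operatorname{Cov}(X,U)|\le L\sum_{j\le s}\iota_j(X).\tag{A.2}$$

Indeed, the $j$th martingale differences of $X$ and $U$ are bounded by $\iota_j(X)$ in $L^1$ and by $L$ in $L^\infty$, respectively. One may always take $L=2\sup|U|$.

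*Cancellation.* Let $\chi$ be bounded, have integral zero and vanish outside a subinterval of $(-\epsilon_0,\epsilon_0)$ of length $l$. Let $\mathcal W$ be generated by finitely many $W_s$ with $s\neq t$. Assumption 2(b) gives

$$|\mathbb E\{z_t\chi(u_t)\mid\mathcal W\}|\le Cl\int|\chi|,\qquad \mathbb E\{\chi(u_t)^2\mid\mathcal W\}\le C\int\chi^2.\tag{A.3}$$

By Freedman (1975), a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2v+2by/3)\}$. Hence, for a sum over $m\le H$ periods, outside a negligible event,

$$\Bigl|\sum_tz_t\chi(u_t)\Bigr|\le C\Bigl\{ml\int|\chi|+\lambda\Bigl(m\int\chi^2\Bigr)^{1/2}+\lambda\sup|\chi|\Bigr\}.\tag{A.4}$$

*Atoms.* For $0<h\le1$, an *$h$-atom* is a function $\phi$ bounded by $C$ with Lipschitz constant $C/h$. If $h<1$, we also require that it have integral zero and vanish outside a subinterval of $(-\epsilon_0,\epsilon_0)$ of length $Ch$. The centred variable $X_t=z_t\phi(u_t)-\mathbb Ez_t\phi(u_t)$ satisfies

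$$\iota_j(X_t)\le Ch^{-\varsigma}(t-j)^{-\nu-1}\quad(j<t),\qquad |\mathbb E(X_t\mid\mathcal W)|\le Ch^2.\tag{A.5}$$

Let $K$ be a smooth even density on $[-\epsilon_1,\epsilon_1]$. Put $K_h=K(\cdot/h)/h$ and $\psi_h=\psi*K_h$, with such bandwidths always powers of two. Then $\psi_1$ and $K_1$ are $1$-atoms, while $\psi_h-\psi_{2h}$ and $h(K_h-K_{2h})$ are $h$-atoms for $h<1$. The function $\psi-\psi_h$ has integral zero and support of length at most $2h$.

*Blocks.* Cut an interval into consecutive blocks $J$ of length $k$, the last possibly shorter. For a function $U_J$ of the observations in $J$, let $U_J^\circ$ result from integrating out all innovations dated more than $k$ periods before the start of $J$. The $U_J^\circ$ are independent over odd-numbered blocks, and also over even-numbered ones. If $U_J$ is a $1$-Lipschitz function of a block sum whose terms obey the first bound in (A.5), then

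$$\mathbb E|U_J-U_J^\circ|\le C|J|h^{-\varsigma}k^{-\nu}.\tag{A.6}$$

### A.2 Moments and Tails

**Lemma A.1.** *Consider sums over an interval of length $m\le H$. Let $A=\sum_tX_t$ for an $h$-atom, and put $y_0=\lambda^2(\sqrt{mh}+1)$. The following hold, also with $z_t\equiv1$.*

*(i) $\|A\|_2\le C\sqrt{mh}$, and $|A|\le C(mh^2+y_0/\lambda)$ outside a negligible event.*

*(ii) If $h\ge1/H$, then $\mathbb P(|A|>y)\lesssim mh^{2\nu-\varsigma}y^{-\nu-1}$ for $y\ge y_0$, and $\|(|A|-Cy_0)_+\|_3\lesssim hm^{1-\nu/3}$.*

*(iii) The centred sums of $z_t\psi(u_t)$ and $z_t(\psi-\psi_r)(u_t)$ have $L^2$ norms at most $C\sqrt m$ and $C\sqrt{mr}$, respectively. If $Y$ is the centred sum of $\psi_r(u_t)$, or of $\psi(u_t-v)$ with $|v|\le\epsilon_1$, then $\mathbb P(|Y|>y)\lesssim my^{-\nu-1}$ for $y\ge\lambda^3\sqrt m$.*

*Proof.* (i) Let $M_t$ be the conditional mean of $X_t$ given the earlier observations in the interval. The martingale $\sum_t(X_t-M_t)$ has variance at most $Cmh$. For $s<t$, (A.2) and (A.5) give

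$$|\mathbb EM_sM_t|=|\mathbb EM_sX_t|\le Ch^{2-\varsigma}(t-s)^{-\nu}\le Ch(t-s)^{-\nu},$$

which is summable. The second claim follows from (A.4), and is trivial for $h=1$.

(ii) Use blocks of length $k=\lceil y/(\lambda h^2)\rceil$. By (i), all block sums are at most $Cy/\lambda$ in modulus outside a negligible event. Let $U_J$ be the block sums clipped at this level.

The $U_J^\circ$ have negligible means, and their variances sum to at most $Cmh$. Bernstein's inequality on the odd and even blocks shows that $\{|\sum_JU_J^\circ|>y/2\}$ is negligible. By (A.6) and Markov's inequality,

$$\mathbb P\Bigl(\sum_J|U_J-U_J^\circ|>y/2\Bigr)\le Cmh^{-\varsigma}k^{-\nu}/y\lesssim mh^{2\nu-\varsigma}y^{-\nu-1}.$$

Since $|A|\le Cm$, negligible probabilities are absorbed in this bound.

By (i), $(|A|-Cy_0)_+\le Cmh^2$ outside a negligible event. Integrating the tail up to this level bounds the third moment by $m^{3-\nu}h^{4-\varsigma}\le m^{3-\nu}h^3$, up to logarithms.

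(iii) For the $L^2$ bounds, expand $\psi$ in atoms and sum (i) over the scales. For the tail bound, apply (ii) to the $O(\log H)$ scales $h\ge1/H$. By (A.4), what remains is $O(\lambda)$ outside a negligible event. ∎

### A.3 The Decoupling Inequality

**Lemma A.2.** *Let $\nu>\nu_0$. There is $\epsilon>0$ with the following property. Let $I$ and $I'$ be intervals of length at most $H$, at distance at least $\delta H$. Let $A=\sum_{t\in I}X_t$ for an $h$-atom with $H^{-1/2-\epsilon}\le h\le1$, and let $Y=\sum_{s\in I'}\psi(u_s)$. Then*

$$|\mathbb E\{AG(Y)\}|\lesssim hH^{1-\epsilon}$$

*for $G(y)=y$ and, if $I'$ precedes $I$, for every $1$-Lipschitz $G$. The constant may depend on $\delta$.*

*Proof.* We use $\nu_0(\nu_0+1)=2+\varsigma$ and $1<\nu_0\le(\sqrt{13}-1)/2$. In Steps 1–3, $I'$ precedes $I$.

*Step 1: parameters.* Put

$$L=H^{\nu_0}h^{1+\varsigma},\qquad k=\lfloor L^2/\lambda^6\rfloor,\qquad \varkappa=(1+\varsigma)/\nu_0\in[1,2].$$

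Let $r$ be the largest power of two not exceeding $H^{-1-2\epsilon}h^{-2}\le1$. Since $\nu_0-(1+\varsigma)/2>0.3$, we have $L\ge H^{1/4}$ for small $\epsilon$. Since $\nu_0+1-\varkappa=1/\nu_0$, we also have

$$HL^{\varkappa-\nu_0-1}=h^{-\varkappa}.\tag{A.7}$$

Cut $I'$ into blocks of length $k$. Let $Y_J$ be the centred block sum of $\psi_r(u_s)$, let $U_J$ be $Y_J$ clipped at $\pm L$, and put $Z_J=Y_J-U_J$. Define

$$\tilde Y=\sum_J(U_J+\mathbb EZ_J),\qquad Y^\circ=\sum_J(U_J^\circ+\mathbb EZ_J),\qquad \mathcal D=Hr^{-\varsigma}k^{-\nu}.$$

By (A.6), $\sum_J(\mathbb E|U_J-U_J^\circ|+\mathbb E|Z_J-Z_J^\circ|)\le C\mathcal D$.

*Step 2: three bounds.* Lemma A.1(iii) gives $\mathbb E|Z_J|^\varkappa\lesssim|J|L^{\varkappa-\nu-1}$. For independent centred variables and $1\le\varkappa\le2$, the $\varkappa$th absolute moment of the sum is at most twice the sum of these moments (von Bahr and Esseen, 1965). Apply this to the odd and even $Z_J^\circ$. With (A.7) and $L\ge H^{1/4}$, we obtain

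$$\mathbb E|Y-\tilde Y|\lesssim\sqrt{Hr}+\mathcal D+(HL^{\varkappa-\nu-1})^{1/\varkappa}\le h^{-1}H^{-\epsilon}+\mathcal D+h^{-1}H^{-(\nu-\nu_0)/8}.$$

Both $Y$ and $\tilde Y$ are functions of the observations in $I'$, so (A.5) gives

$$|\mathbb EA\{G(Y)-G(\tilde Y)\}|\le CHh^2\,\mathbb E|Y-\tilde Y|.$$

Next, by Lemma A.1(i),

$$|\mathbb EA\{G(\tilde Y)-G(Y^\circ)\}|\lesssim(Hh^2+\sqrt{Hh})\mathcal D .$$

Finally, each innovation enters at most two of the $U_J^\circ$, so it changes $G(Y^\circ)$ by at most $4L$. By (A.2) and (A.5),

$$|\mathbb EAG(Y^\circ)|\le CLh^{-\varsigma}H^{1-\nu}=ChH^{1-(\nu-\nu_0)}.$$

*Step 3: the terms in $\mathcal D$.* Write $h=H^{-\gamma}$. Then $(Hh^2+\sqrt{Hh})\mathcal D\lesssim hH^{1+e(\gamma)+2\epsilon}$, where

$$e(\gamma)=\max\{1-\gamma,(1+\gamma)/2\}+\varsigma(1-2\gamma)-2\nu_0\{\nu_0-(1+\varsigma)\gamma\}.$$

This function is convex, and $e(0)=\nu_0-1-\nu_0^2\le-1$. Moreover,

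$$e(1/2)=\tfrac34-\nu_0(1+\nu_0-\nu_0^2)\le\tfrac34-(8-2\sqrt{13})<-0.038,$$

because $y(1+y-y^2)$ decreases for $y\ge1$. Hence $e\le-0.03$ on $[0,1/2+\epsilon]$ for small $\epsilon$. Together with Step 2, this proves the claim when $I'$ precedes $I$.

*Step 4: the reverse order.* Let $I'$ follow $I$. Expand $Y$ into centred sums of $r$-atoms with $r\ge1/H$, and a remainder. Let $V_r$ be the conditional mean of the $r$th sum given the observations in $I$. By (A.5), and by (A.2) with $U=\operatorname{sgn}V_r$,

$$|V_r|\le CHr^2,\qquad \mathbb E|V_r|\le CH^{1-\nu}r^{-\varsigma}.$$

Interpolating gives $\|V_r\|_{3/2}\le CH^{1-2\nu/3}$ and $\|V_r\|_1\le CH^{1-2\nu/(2+\varsigma)}\le CH^{0.14}$. The last step uses $2\nu/(2+\varsigma)\ge2/(\nu_0+1)>0.86$. The conditional mean of the remainder is $O(1/H)$ by (A.3).

Lemma A.1(ii) and Hölder's inequality now yield

$$|\mathbb EAY|\lesssim\sqrt{Hh}\,H^{0.14}+hH^{2-\nu}\lesssim hH^{1-\epsilon}$$

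for small $\epsilon$. ∎

### A.4 Convergence of the Series

Let $\zeta(k)=\mathbb E\{z_0\psi(u_k)\mid u_0=0\}$ and $\zeta_m=m^{-1}\sum_{1\le s\ne t\le m}\zeta(s-t)$.

**Lemma A.3.** *(i) The centred sums of $z_t\psi(u_t)$ and of $\psi(u_t)$ over $m$ consecutive periods, divided by $\sqrt m$, have uniformly integrable squares. Their variances converge uniformly as $m\to\infty$.*

*(ii) If $\nu>\nu_0$, then $\zeta_m$ converges uniformly to a bounded limit $\zeta$.*

*Proof.* (i) By Lemma A.1(iii), replacing $\psi$ by $\psi_r$ changes the normalised sums by $O(\sqrt r)$ in $L^2$. For fixed $r$, the autocovariances are $O(k^{-\nu})$ by (A.2), so the variances converge uniformly.

For $2<s<\nu+1$, the martingale projection of a smoothed term at lag $k$ has $L^s$ norm $O(k^{-(\nu+1)/s})$, which is summable. Burkholder's inequality then bounds the smoothed normalised sums in $L^s$. Letting $r\to0$ proves both claims. The argument applies to linear combinations of the coordinates of $z_t$, and hence to $\Lambda_i$.

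(ii) Take $I$, $I'$ and $Y$ as in Lemma A.2, with $\delta=1/2$. Then

$$a\sum_{t\in I,\,s\in I'}\zeta(s-t)=\sum_{t\in I}\mathbb E\{z_tf_t(0)Y\},$$

where $f_t$ is the density of $u_t$ given $x_t$ and the observations in $I'$. Let $h_0$ be the smallest power of two that is at least $H^{-1/2-\epsilon}$. Replacing $f_t(0)$ by $K_{h_0}(u_t)$ costs $CHh_0\mathbb E|Y|\le CH^{1-\epsilon}$.

The kernel $K_{h_0}$ is a sum of $O(\log H)$ terms, each $h^{-1}$ times an $h$-atom, and $\mathbb EY=0$. Lemma A.2 therefore bounds the double sum by $CH^{1-\epsilon/2}$.

Now take two adjacent intervals, of lengths $m_1$ and $m_2$. Group the pairs with one period in each by the dyadic size of the larger distance to the common boundary. Each group consists of two rectangles of the kind just treated. Hence $Z(m)=m\zeta_m$ satisfies

$$|Z(m_1+m_2)-Z(m_1)-Z(m_2)|\le C(m_1+m_2)^{1-\epsilon/2}.$$

Repeated halving of $j$ gives $|Z(jm)-jZ(m)|\le Cjm^{1-\epsilon/2}$. Comparing $\zeta_m$ and $\zeta_{m'}$ with $\zeta_{mm'}$ shows that they differ by at most $C(m^{-\epsilon/2}+m'^{-\epsilon/2})$. ∎

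### A.5 The Profiled Score

From now on, $H=T$. Let $u_{(k)}$ be the order statistics, and let $Q_k$ be $u_{(k)}$ clipped at $\pm\epsilon_1$, for $k\in\{\ell,\ell+1,\ell+2\}$. Define

$$D_k=Q_k-\frac1{aT}\sum_t\psi(u_t),\qquad \mathcal R=-\frac1T\sum_tz_t\{w_t-1(u_t\le0)\}.$$

The profiled score equals $T^{-1}\sum_tz_t\psi(u_t)+\mathcal R$.

Let $\hat F(v)=T^{-1}\sum_t1(u_t\le v)$ and $\hat\Psi(v)=T^{-1}\sum_tz_t1(u_t\le v)$. With $h_*\asymp T^{-1/3}$, put

$$\Delta=h_*+\Bigl|\frac1T\sum_tz_tK_{h_*}(u_t)\Bigr|+\Bigl|\frac1T\sum_tK_{h_*}(u_t)-a\Bigr|.$$

**Lemma A.4 (Remainders).** *Outside a negligible event, for all $|v|\le\epsilon_1$,*

$$|\hat\Psi(v)-\hat\Psi(0)|+|\hat F(v)-\hat F(0)-av|\lesssim\varrho(v):=v^2+|v|\Delta+(|v|/T)^{1/2}+1/T.\tag{A.8}$$

*Moreover, $\mathbb P(|u_{(k)}|>\epsilon_1)\lesssim T^{-\nu}$, and*

$$\|\Delta\|_3\lesssim T^{-1/3},\qquad \|D_k\|_{3/2}\lesssim T^{-2/3-(\nu-1)/6},\qquad \mathbb ED_k^2+\mathbb E\mathcal R^2=o(T^{-1}).$$

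*Proof.* Apply (A.4), with $z_t$ and with $1$, to $\chi(u)=1(u\le v)-1(u\le0)-vK_{h_*}(u)$. Here

$$l\le2(|v|+h_*),\quad \int|\chi|\le2|v|,\quad \int\chi^2\le C(|v|+v^2/h_*),\quad |\chi|\le C(1+|v|/h_*).$$

Since $Th_*^3\asymp1$, this gives (A.8) on a grid of mesh $1/T$. By Assumption 2(b) and Freedman's inequality, each grid cell contains $O(\lambda)$ errors outside a negligible event. This extends (A.8) to all $v$.

The two kernel averages have means $O(h_*)$ and $a+O(h_*)$. Expand $K_{h_*}$ in atoms. Lemma A.1(ii) gives $\|\Delta\|_3\lesssim h_*+(Th_*)^{-1/2}+T^{-\nu/3}$. Lemma A.1(i) gives $\Delta\lesssim1$ outside a negligible event.

If $|u_{(k)}|>v$, then $\hat F$ deviates from its mean by at least $av/2-2/T$ at $v$ or $-v$. By Lemma A.1(iii),

$$\mathbb P(|u_{(k)}|>v)\lesssim T^{-\nu}v^{-\nu-1},\qquad \lambda^4T^{-1/2}\le v\le\epsilon_1 .$$

Integration gives $\|Q_k\|_3\lesssim T^{-\nu/3}$.

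There are almost surely no ties in $(-\epsilon_0,\epsilon_0)$. Thus, outside an event of probability $\lesssim T^{-\nu}$, we have $\hat F(Q_k)=k/T$ and $\mathcal R=-\{\hat\Psi(Q_\ell)-\hat\Psi(0)\}+O(1/T)$. Then (A.8) gives $|D_k|\lesssim\varrho(Q_k)$ and $|\mathcal R|\lesssim\varrho(Q_\ell)$. Both variables are always bounded. By Hölder's inequality,

$$\|D_k\|_{3/2}\lesssim T^{-2\nu/3}+T^{-(\nu+1)/3}+T^{-1/2-\nu/6}.$$

Using $\Delta\lesssim1$, the second moments are bounded, up to logarithms, by

$$\mathbb E|Q_k|^3+\|Q_k\|_3^2\|\Delta\|_3+\mathbb E|Q_k|/T+T^{-\nu}=o(T^{-1}).\qquad∎$$

**Lemma A.5 (Mean of the remainder).** *If $\nu>\nu_0$, then*

$$T\,\mathbb E\mathcal R=-\zeta-g'(0)\Omega_\psi/(2a^2)+o(1),$$

*where $\Omega_\psi$ is the long-run variance of $\psi(u_t)$.*

*Proof. Step 1: leaving one period out.* We have $w_t=(1-r_T)1(\text{rank}_t\le\ell)+r_T1(\text{rank}_t\le\ell+1)$. Fix $k\in\{\ell,\ell+1\}$, and let $Q^{t}$ be the $k$th smallest of the other errors, clipped at $\pm\epsilon_1$. Outside an event of probability $o(T^{-1})$, $\text{rank}_t\le k$ if and only if $u_t\le Q^t$.

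Let $f_t$ be the density of $u_t$ given $x_t$ and the other $T-1$ periods, extended as a constant beyond $\pm\epsilon_1$. It suffices to show that

$$\sum_t\mathbb E\Bigl\{z_t\int_0^{Q^t}f_t(v)\,dv\Bigr\}=\zeta+\frac{g'(0)\Omega_\psi}{2a^2}+o(1).$$

Write the integral as $f_t(0)Q^t+\Phi_t(Q^t)$, so that $|\Phi_t'(y)|\le C|y|$. Put $P^t=(aT)^{-1}\sum_{s\ne t}\psi(u_s)$ and $D^t=Q^t-P^t$. Then

$$D^t=D_k+(D_{k+1}-D_k)1(u_t\le u_{(k)})+\psi(u_t)/(aT),\tag{A.9}$$

so $D^t$ obeys the moment bounds of Lemma A.4.

*Step 2: the linear part.* By definition, $\sum_t\mathbb E\{z_tf_t(0)P^t\}=\zeta_T$, which tends to $\zeta$.

In $\sum_t\mathbb E\{z_tf_t(0)D^t\}$, replace $f_t(0)$ by $h_*^{-1}1(0<u_t\le h_*)$. Since $D^t$ is a function of the other periods, this costs at most $Ch_*\sum_t\mathbb E|D^t|=o(1)$. For $0\le v\le h_*$, we have $\varrho(v)\le Ch_*\Delta$. Hence (A.8) and (A.9) give, outside a negligible event,

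$$\Bigl|\frac1{Th_*}\sum_tz_t1(0<u_t\le h_*)D^t\Bigr|\lesssim(|D_k|+|D_{k+1}|+1/T)\Delta .$$

The right-hand side has mean $o(T^{-1})$, by Hölder's inequality with exponents $3/2$ and $3$. The linear part therefore contributes $\zeta+o(1)$.

*Step 3: reducing the quadratic part.* We have

$$\mathbb E|\Phi_t(Q^t)-\Phi_t(P^t)|\le C\,\mathbb E\{|D^t|(|P^t|+|D^t|)\}=o(T^{-1}).$$

Put $\xi_t=\sqrt TP^t$. Let $\Upsilon(s,\xi)=|\xi-s|$ for $s$ between $0$ and $\xi$, and zero otherwise. Then

$$T\Phi_t(P^t)=\int\Upsilon(s,\xi_t)f_t'(s/\sqrt T)\,ds,\qquad \int\Upsilon(s,\xi)\,ds=\xi^2/2 .$$

Since $\mathbb E\xi_t^2\to\Omega_\psi/a^2$, it remains to prove that

$$\frac1T\sum_t\mathbb E\int\Upsilon(s,\xi_t)\{z_tf_t'(s/\sqrt T)-g'(0)\}\,ds\to0.\tag{A.10}$$

The map $\xi\mapsto\Upsilon(\cdot,\xi)$ is continuous into $L^1(ds)$. Cut it off continuously between $|\xi|=M$ and $|\xi|=2M$, extend it periodically and apply Fejér's theorem. This yields a finite sum of products $\varphi(s)e^{\mathrm i\theta\xi}$, with $\varphi$ smooth and compactly supported, whose $L^1(ds)$ error is at most $M^{-1}+C\xi^21(|\xi|>M)$.

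The braces in (A.10) are bounded, and the $\xi_t^2$ are uniformly integrable. It is thus enough to treat one such product. Integration by parts gives

$$\int\varphi(s)z_tf_t'(s/\sqrt T)\,ds=-T\,\mathbb E\{z_t\varphi'(\sqrt Tu_t)\mid x_t,(W_s)_{s\ne t,\,1\le s\le T}\}.$$

The mean of this variable is $\int\varphi(s)g'(s/\sqrt T)\,ds$, which tends to $g'(0)\int\varphi$ by Assumption 2(a). Hence (A.10) reduces to

$$\sum_t\mathbb E(X_te^{\mathrm i\theta\xi_t})\to0,\tag{A.11}$$

where $X_t$ is the centred variable for the $T^{-1/2}$-atom $\varphi'(\sqrt T\,\cdot)$.

*Step 4: proof of (A.11).* Fix a small power of two $\delta$. Cut $\{1,\dots,T\}$ into $O(1/\delta)$ intervals $I$ of length at most $\delta T$. For each $I$, let $\xi^-$ and $\xi^+$ be the parts of $(a\sqrt T)^{-1}\sum_s\psi(u_s)$ from periods more than $\delta T$ before and after $I$. In $\xi^+$, replace $\psi$ by the centred $\psi_\delta$.

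For $t\in I$, Lemma A.1(iii) gives $\|\xi_t-\xi^--\xi^+\|_2\le C\sqrt\delta$ for large $T$. By (A.5), replacing every $\xi_t$ by $\xi^-+\xi^+$ changes the sum in (A.11) by $O(\sqrt\delta)$.

Let $A=\sum_{t\in I}X_t$. Outside a negligible event, $|A|\lesssim T^{1/4}$. The innovations up to the end of $I$ have total influence $O(T^{1/2-\nu})$ on $\xi^+$. By (A.2),

$$\bigl|\mathbb E(Ae^{\mathrm i\theta\xi^-}e^{\mathrm i\theta\xi^+})-\mathbb E(Ae^{\mathrm i\theta\xi^-})\,\mathbb Ee^{\mathrm i\theta\xi^+}\bigr|\lesssim T^{3/4-\nu}.$$

The real and imaginary parts of $e^{\mathrm i\theta\xi^-}$ are $O(T^{-1/2})$-Lipschitz functions of a sum of past scores. Lemma A.2 with $h=T^{-1/2}$ gives $|\mathbb EAe^{\mathrm i\theta\xi^-}|\lesssim T^{-\epsilon}$. Let $T\to\infty$ and then $\delta\to0$. ∎

### A.6 Completion of the Proof

We return to the original notation.

*Step 1: fluctuations.* Uniformly in $i$, as $T\to\infty$ and $d\to0$,

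$$\operatorname{Var}\Bigl\{S_{iT}(d)-T^{-1}\sum_tz_{it}\psi(u_{it})\Bigr\}=o(T^{-1}).\tag{A.12}$$

By Lemma A.4, it suffices to treat the sum of $z_{it}(d)\psi\{e_{it}(d)\}-z_{it}\psi(u_{it})$. Replacing $\psi$ by $\psi_r$ changes the centred sum by $O(\sqrt{Tr})$ in $L^2$. The smoothed terms are at most $C\|d\|/r$ by (A.1), so (A.2) bounds their autocovariances by $C_r\|d\|k^{-\nu}$. Let $d\to0$ and then $r\to0$. This step uses only $\nu>1$.

*Step 2: the mean.* The limits $\zeta$ and $\Omega_\psi$ of the displaced series are continuous at $d=0$, uniformly in $i$. Indeed, their Cesàro means converge uniformly by Lemma A.3, and each term changes by $O(\|d\|)$ by (A.1) and Assumption 2. The quantities $a$ and $g'(0)$ are continuous by Assumption 2(a). Lemma A.5 thus gives

$$\mathbb ES_{iT}(d)=-\Gamma_id+b_i/T+O(\|d\|^2)+o(T^{-1}).$$

*Step 3: convexity.* Let $Z_{nT}=(nT)^{-1/2}\sum_{i,t}z_{it}\psi(u_{it})$. Individuals are independent and $n/T$ is bounded. Hence, in $L^2$ and uniformly for bounded $\theta$,

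$$\sqrt{T/n}\sum_iS_{iT}(\theta/\sqrt{nT})=Z_{nT}+\sqrt{n/T}\,b_n-\Gamma_n\theta+o(1).$$

Integrating the subgradient along the segment from zero to $\theta$ gives

$$T\sum_i\{\mathbb M_{iT}(\theta/\sqrt{nT})-\mathbb M_{iT}(0)\}=-\theta'(Z_{nT}+\sqrt{n/T}\,b_n)+\tfrac12\theta'\Gamma_n\theta+o_p(1).$$

If convex random functions equal $-\theta'U+\theta'\Gamma\theta/2+o_p(1)$ pointwise, with $U=O_p(1)$ and $\Gamma$ positive definite, then their minimisers are $\Gamma^{-1}U+o_p(1)$ (Hjort and Pollard, 1993). Applying this along subsequences on which $\Gamma_n$ converges proves (1).

*Step 4: the jackknife.* By stationarity, (1) holds on $\mathcal T_1$ and $\mathcal T_2$ with the same $B_n^{\rm dep}$. The biases cancel, leaving $\sqrt{nT}(\hat\beta_{\rm SPJ}-\beta_0)=\Gamma_n^{-1}Z_{nT}+o_p(1)$. Lemma A.3(i) gives $\operatorname{Var}Z_{nT}=\Lambda_n+o(1)$ and the Lindeberg condition across individuals. A subsequence argument yields (2). ∎

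## B Proof of Theorem 3.2

Let $\mathcal H$ be generated by the shocks, and take $H=T$ in the definition of negligible events. Since $\nu/(2+\varsigma)\le1/(\nu_0+1)<1/2$, the quantity $Th^2$ grows like a power of $T$. Also, $L^2/T\to0$.

*Step 1: the assumptions.* Let $\eta_t$ consist of the following independent components: $\varepsilon_t$; $x_t$; a variable $V_t$ uniform on $[-1,1]$; a coin with success probability $h$; and variables $Z_t^{(s)}$, $s\in\{-1,0,1\}$, with densities $(1+s\phi)/2$ on $[-1,1]$. Define

$$u_t=\begin{cases}B_t|V_t|&\text{if }|V_t|>1/2\text{ and }B_t\ne0,\\ hZ_t^{(x_t\sigma_t)}&\text{if }|V_t|\le h\text{ and the coin succeeds},\\ V_t&\text{otherwise.}\end{cases}$$

This reproduces (3).

Replacing $\eta_0$ changes $\varepsilon_0$ with probability at most $2/T$. For $1\le k<L$, this gives $\mathbb E\|W_k-W_k^{\langle0\rangle}\|^\varsigma\le C/T\le Ck^{-\nu-1}$. For $L\le k<T$, only $\sigma_k$ can change. It matters with probability $h^2$ and moves $u_k$ by at most $2h$, so the bound is $Ch^{2+\varsigma}/T=CT^{-\nu-1}$. For $k\ge T$, nothing changes. This proves Assumption 3.

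Given $x_0$ and other periods, the density of $u_0$ is a mixture of the densities (3). These are uniformly bounded, with uniformly bounded derivatives, on $(-1/2,1/2)$, which proves Assumption 2(b).

For condition (d), take $\epsilon_0=1/32$. Given $\mathcal H$ and the conditioning periods, a count over $m$ other periods is a sum of independent Bernoulli variables with probabilities in $[1/8,7/8]$. Its characteristic function is at most $\exp\{-cm\sin^2(t/2)\}$ in modulus. By Fourier inversion, neighbouring probabilities differ by $O(1/m)$.

The variables $B_t$ and $\sigma_t$ are centred and independent of the regressors. Hence $u_t$ is uniform given the regressor path, so that Assumption 2(a) holds and $\Gamma_n=1/2$. Further, $\mathbb E\{x_t\psi(u_t)\mid\mathcal H\}=0$, so the slope scores are uncorrelated and $\Lambda_n=1/4$. Finally, $\mathbb E\{\psi(u_t)\mid\mathcal H\}=B_t/4$. The lag-$k$ covariance of $\psi(u_t)$ is thus at most $L/T$ in modulus for $0<|k|<L$, and zero beyond. This proves (i).

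*Step 2: the mean score.* Let $m=|\mathcal T|$, let bars denote averages over $\mathcal T$, and put $R_t=u_t-x_td$. For $|d|,|v|\le h/16$, (3) gives exactly

$$F_t(v):=\mathbb P(R_t\le v\mid\mathcal H)=\tfrac12-\tfrac14B_t+\tfrac12(v+\sigma_thd),\qquad \mathbb E\{x_t1(R_t\le v)\mid\mathcal H\}=\tfrac12(d+\sigma_thv).\tag{B.1}$$

Outside a negligible event, at most $\lambda$ shocks in $(-T,T]$ are non-zero, and then $|\bar B|\le\lambda L/m=o(h)$. By Hoeffding's inequality, the order statistics $R_{(k)}$ with $|k-m/2|\le3$ then lie in $[-h/16,h/16]$, except with negligible conditional probability.

Let $Q^t_k$ be the $k$th smallest of the residuals other than $R_t$. Conditional independence gives $\sum_t\mathbb E\{F_t(Q_k^t)\mid\mathcal H\}=k$, and $R_{(k)}\le Q_k^t\le R_{(k+1)}$. It follows that

$$k-1\le m\,\mathbb E\{\bar F(R_{(k)})\mid\mathcal H\}\le k .$$

By (B.1), the central $R_{(k)}$, and hence the central $Q_k^t$, have conditional mean $\bar B/2-\bar\sigma hd+O(1/T)$ outside a negligible event. Substituting $v=Q_k^t$ in the second part of (B.1), we find that the profiled score on $\mathcal T$ satisfies

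$$\mathbb ES(d)=-\tfrac12(d+\mu_m)+O(h^2|d|+h/T),\qquad \mu_m=\tfrac h2\,\mathbb E(\bar\sigma\bar B).\tag{B.2}$$

*Step 3: the size of $\mu_m$.* If $0\le t-s\le T-L$, the window defining $B_s$ lies inside that defining $\sigma_t$. Thus $\mathbb E\sigma_tB_s=\mathbb E\{\operatorname{sgn}(U+V)\operatorname{sgn}U\}$, where $U$ and $V$ are independent sums of $L$ and $T-L$ shocks.

We have $\mathbb P(|U|=1)\sim L/T$ and $\mathbb P(|U|\ge2)=O(L^2/T^2)$. By symmetry and the Poisson limit, $\mathbb E\operatorname{sgn}(1+V)=\mathbb P(V\in\{0,1\})\to\kappa$. Hence $\mathbb E\sigma_tB_s\sim\kappa L/T$ for these pairs, whose share of all pairs tends to $1/2$.

If $s\ge t+L$, the two windows are disjoint and the expectation is zero. The remaining $O(LT)$ pairs contribute at most $L/T$ each. Therefore

$$\mu_m\sim\frac{\kappa hL}{4T}\sim\frac\kappa4T^{-1+\vartheta}.$$

*Step 4: the estimator.* Take $d=-\mu_m+\theta/\sqrt{nm}$, which is $o(h)$. The error in (B.2), multiplied by $\sqrt{nm}$, is $O(h^3L+h)=o(1)$. Since $\nu>1$, (A.12) applies, and

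$$\sqrt{m/n}\sum_iS_i(d)=(nm)^{-1/2}\sum_i\sum_{t\in\mathcal T}x_{it}\psi(u_{it})-\theta/2+o_p(1).$$

The convexity argument of Section A.6, centred at $-\mu_m$, gives (4).

To obtain a fixed sequence of laws, choose $T_j$ with $T_{j-1}=o(T_j^{1/2})$. Give individuals $T_{j-1}<i\le T_j$ the law built for $T_j$, and let $n=T=T_j$. At the slopes just used, every earlier individual has a score of order $T^{-1/2}$ in $L^2$, by (A.1) and Lemmas A.1 and A.4. Together they contribute $o_p(1)$ to the last display, so (4) continues to hold. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

*Step 1: construction.* Let $x_t$ be uniform on $\{-1,1\}$, $V_t$ uniform on $[-1,1]$, and $\varepsilon_t$ Bernoulli with mean $\pi=(2T)^{-\nu-1}$, all independent. Under $P_D$, for $D\in\{T,2T\}$, put $S_t=\max_{t-D<j\le t}\varepsilon_j$. Under $P_\infty$, put $S_t\equiv1$. In all three cases, let

$$y_t=(1-S_t)(\mu x_t+V_t)+S_t\{1+(3+x_t)V_t\},$$

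where the small constant $\mu$ is chosen below.

*Step 2: the slopes.* Under $P_\infty$, the conditional median is one, so the slope is zero. Under $P_D$, the odds of $S_t=1$ are $\rho_D=(1-\pi)^{-D}-1\sim D\pi$. The conditional median $m_x$ solves

$$m_x-\mu x+\rho_D(m_x-1)/(3+x)=0 .$$

Since the regressor is binary, the model holds with slope

$$\frac{m_1-m_{-1}}2=\frac{\mu(8+3\rho_D)-\rho_D}{(4+\rho_D)(2+\rho_D)}.$$

Choose $\mu=\rho_T/(8+3\rho_T)$. The slope is then zero under $P_T$, and is asymptotic to $-T\pi/8=-2^{-\nu-4}T^{-\nu}$ under $P_{2T}$. This proves (ii).

*Step 3: the assumptions.* The process $(S_t)$ is independent of the regressors, which gives the median restriction conditional on their whole path. Given both processes, the errors are independent. For large $T$, their densities are constant on $(-1/2,1/2)$, with values in $[1/8,1/2]$, and their probabilities of being negative lie in $[1/8,7/8]$.

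This yields Assumption 2, the lower bound on $\Gamma_n$ and, as in Appendix B, condition (d). The conditional variance of $\sum_tz_t\psi(u_t)$ is at least $c\sum_tz_t^2$, so $\Lambda_n\ge c$. Finally, $W_k$ is bounded and $\mathbb P(W_k\ne W_k^{\langle0\rangle})\le2\pi\,1(k<2T)\le2k^{-\nu-1}$. This proves (i).

*Step 4: equivalence.* Under $P_D$, a shock at any of the $D-T+1$ dates in $(T-D,1]$ makes $S_1=\dots=S_T=1$. In the absence of such a shock, $(S_1,\dots,S_T)$ is determined by two groups of shocks. Those in $(1-D,T-D]$ switch on initial segments of lengths $1,\dots,T-1$, and those in $[2,T]$ switch on final segments. The resulting law does not depend on $D$. On $T$ periods, therefore,

$$P_{2T}=(1-\pi)^TP_T+\{1-(1-\pi)^T\}P_\infty ,$$

which is (iii).

A panel of $n$ individuals of type $P_{2T}$ thus has the same law as a mixture of panels whose individuals are of types $P_T$ and $P_\infty$. Every panel in the mixture has slope zero. Under this common law, any estimator is at least half the difference between the slopes away from one of them with probability at least $1/2$. This proves the last claim. ∎

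### C.2 Proof of Corollary 4.2

Sufficiency is Theorem 3.1. For $\varsigma>0$, the example of Theorem 3.2 built with $\nu_0$ satisfies Assumption 3 for every $\nu\le\nu_0$ and violates (2).

It remains to consider $\nu\le1$, which also covers necessity at $\varsigma=0$. If $\tilde\beta$ were valid, then $\mathbb P(\tilde\beta\le0)\to1/2$ uniformly over the zero-slope panels of Theorem 4.1. The same would hold under their mixture, which is the law of the panel of type $P_{2T}$.

Under $P_{2T}$, the score autocovariances at non-zero lags are $O(T\pi)$ and vanish beyond lag $2T$. Hence $\Omega_n^{\rm dep}\le CT^{1-\nu}$. With $n\asymp T$, the true slope then lies at least $cT^{(1-\nu)/2}\ge c$ asymptotic standard deviations below zero. Validity would give $\liminf\mathbb P(\tilde\beta\le0)>1/2$, a contradiction. ∎
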